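# The Denominator in the Huschens Method: A Sharp Criterion for Q-Quadratic Convergence on Zero Residual Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study structured quasi-Newton methods for the problem

$$\text{(1.1)}\qquad \underset{x\in R^n}{\text{minimize}}\ f(x)=\tfrac12\|r(x)\|^2,\qquad r:R^n\to R^m,$$

near a zero $x_*$ of $r$ at which the Jacobian $J$ has full column rank. Such methods compute the first term of

$$\nabla^2f(x)=J(x)^TJ(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x)$$

and approximate the second by secant updates. Their superlinear convergence was established in [4, 5]. They cannot be expected to match the quadratic rate of the Gauss-Newton method, because the approximation need not tend to zero. Bartholomew-Biggs [1] and Dennis, Gay and Welsch [3] therefore multiplied it by a sizing factor.

Huschens [6] wrote the approximation as $\|r_k\|A_k$, where $r_k=r(x_k)$, and imposed the condition

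$$\text{(1.2)}\qquad A_{k+1}(x_{k+1}-x_k)=\frac{(J_{k+1}-J_k)^Tr_{k+1}}{d_k},\qquad d_k=\|r_k\|.$$

He obtained quadratic convergence for zero residual problems and superlinear convergence otherwise. Ogasawara and Yabe [8, 9] extended both results to bounded Broyden parameters. In [8] they name the choice of $d_k$ as one of the essential ideas of the method.

The denominator that fits the approximation $\|r_{k+1}\|A_{k+1}$ is, however, $d_k=\|r_{k+1}\|$. We call it the *natural denominator*. It gives the ordinary structured Broyden family, sized by $\|r_{k+1}\|/\|r_k\|$. The old norm makes the known proofs work, but does the method need it? More generally, which means of the two norms can be used in (1.2)?

We answer these questions for zero residual problems, with unit steps and bounded Broyden parameters. Let $d_k=d(\|r_k\|,\|r_{k+1}\|)$, where $d$ is a monotone homogeneous mean, and put

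$$\omega(t)=\frac{t}{d(1,t)},\qquad Q_k=\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|^2}.$$

1. For every mean and every bound on $A_0$, the method converges locally and R-quadratically. The averages of $Q_k^2$ are bounded, and $Q_k=O(\sqrt k)$ (Theorem 1).

2. The local Q-quadratic convergence theorem of [8], for twice continuously differentiable $r$, holds with the mean $d$ if and only if
$$\text{(1.3)}\qquad \sum_{k=0}^\infty\omega\big(\exp(-2^k)\big)^2<\infty$$
(Theorems 1 and 2). The arithmetic and geometric means satisfy (1.3). The harmonic mean and the natural denominator do not.

3. For the natural denominator the order $\sqrt k$ is attained on the quadratic map $r(\alpha,\beta)=(\alpha+\alpha\beta,\ \beta)$. For suitable fixed $A_0$, which is not small, there are starting points arbitrarily near the solution with $\limsup Q_k/\sqrt k=\sqrt2$ (Theorem 3).

The closest results known to us are those of [6, 8, 9], which treat only $d_k=\|r_k\|$. Our upper bound uses the Frobenius norm technique of Broyden, Dennis and Moré [2]. Here the deterioration need not be summable, so the usual boundedness argument is unavailable. Building a function around prescribed iterates, as we do for Theorem 2, is a familiar device. For examples with low Q-order in unstructured methods, see Yuan [10] and Liu, Li and Wen [7].

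Section 2 defines the method and Section 3 analyzes one step. Sections 4, 5 and 6 prove the three theorems. We write $\|\cdot\|$ for the $l_2$ norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2 Huschens method with a general denominator

A *mean* is a function $d:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument, homogeneous of degree one, and satisfies $d(1,1)=1$. Since $\omega(t)=t/d(1,t)=1/d(1/t,1)$, the function $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Hence $0<\omega\le1$ on $(0,1]$, and

$$\text{(2.1)}\qquad \omega(t')/\omega(t)\ \text{ lies between }1\text{ and }t'/t.$$

Huschens's choice gives $\omega(t)=t$, and the natural denominator gives $\omega\equiv1$.

We drop the index $k$ when convenient and write $+$ for $k+1$.

**Method TSSM($d$).** Given $x$ and a symmetric matrix $A$, set

$$B=J^TJ+\|r\|A,\qquad Bs=-J^Tr,\qquad x_+=x+s.$$

Stop if $r_+=0$. Otherwise put

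$$y=\frac{(J_+-J)^Tr_+}{d(\|r\|,\|r_+\|)}=\omega\Big(\frac{\|r_+\|}{\|r\|}\Big)(J_+-J)^T\frac{r_+}{\|r_+\|},$$

$$z=J_+^TJ_+s+\|r_+\|y,\qquad B^\sharp=J_+^TJ_++\|r_+\|A,\qquad g=\frac{z}{s^Tz}-\frac{B^\sharp s}{s^TB^\sharp s},$$

and update

$$\text{(2.2)}\quad A_+=A+\frac{(y-As)z^T+z(y-As)^T}{s^Tz}-\frac{s^T(y-As)}{(s^Tz)^2}zz^T+\frac{\phi-1}{\|r_+\|}(s^TB^\sharp s)gg^T.$$

For $d(a,b)=a$ this is the Huschens-Broyden family in the form (2.17) of [8]. The values $\phi=0$ and $\phi=1$ give the BFGS and DFP members. We always assume $|\phi_k|\le\phi'$.

## 3 Preliminaries

We use the following assumptions.

**(A1)** The map $r$ is twice continuously differentiable on an open convex set containing $x_*$, and $J$ has Lipschitz constant $\xi$ there.

**(A2)** $r(x_*)=0$, and $J_*=J(x_*)$ has full column rank.

On a small ball these are equivalent to the assumptions of [8] in the zero residual case. Indeed, $\sum r_i\nabla^2r_i=O(\|x-x_*\|)$ and $\nabla^2f(x_*)=J_*^TJ_*$.

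The method is invariant under affine changes of variables, which change $Q_k$ by bounded factors only. We may therefore assume $x_*=0$ and $J_*^TJ_*=I$. Put

$$\varepsilon=\|x\|,\quad u=x/\varepsilon,\quad P=I-uu^T,\quad L=1+\|A\|_F,\quad w=x_+/\varepsilon^2,\quad \eta=-y/\varepsilon,$$

so that $Q_k=\|w_k\|$. We also write $\omega_k=\omega(\|r_{k+1}\|/\|r_k\|)$ and

$$Y(u,\eta)=\eta u^T+u\eta^T-(u^T\eta)uu^T.$$

**Lemma 1.** *Suppose that (A1) and (A2) hold. There is $c>0$ such that, if $0<\varepsilon L\le c$, then $x_+$ is well defined, $\varepsilon_+\le\varepsilon/2$, $\|r_+\|\le\|r\|$, and*

$$\text{(3.1)}\qquad w=Au+q+O(\varepsilon L^2),\qquad q=\frac{J_*^T(Jx-r)}{\varepsilon^2}=O(1).$$

*If $x_+\ne0$, then $A_+$ is well defined, $\|\eta\|\le2\xi\,\omega(\|r_+\|/\|r\|)$, and*

$$\text{(3.2)}\qquad A_+=PAP+Y(u,\eta)+O(\varepsilon L^2).$$

*The constants depend only on $n$, $\xi$, $\phi'$ and the radius of a ball on which (A1) holds.*

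*Proof.* We have $\|r\|=\varepsilon(1+O(\varepsilon))$, $Jx-r=O(\varepsilon^2)$ and $B=I+O(\varepsilon L)$. The identity

$$Bx_+=\|r\|Ax+J^T(Jx-r)$$

gives (3.1). Thus $\varepsilon_+=O(\varepsilon^2L)$ and $s=-\varepsilon(u+O(\varepsilon L))$. For small $c$ this yields the bounds on $\varepsilon_+$, $r_+$ and $\eta$.

Next, $z-s$ and $B^\sharp s-s$ are both $O(\varepsilon_+L\varepsilon)$. So $s^Tz$ and $s^TB^\sharp s$ are positive, and $g=O(\varepsilon_+L/\varepsilon)$. The last term of (2.2) is therefore $O(\varepsilon_+L^2)$. In the other terms, replace $s$ and $z$ by $-\varepsilon u$. This causes an error $O(\varepsilon L^2)$ and leaves $PAP+Y(u,\eta)$. ∎

**Lemma 2.** *Under the hypotheses of Lemma 1, if $x_+\neq0$ then*

$$\text{(3.3)}\qquad \|A_+\|_F^2\le\|A\|_F^2-\|Au\|^2+2\|\eta\|^2+O(\varepsilon L^3).$$

*Proof.* The matrices $PAP$ and $Y(u,\eta)$ are orthogonal in the Frobenius inner product. Their squared norms are $\|A\|_F^2-2\|Au\|^2+(u^TAu)^2$ and $2\|\eta\|^2-(u^T\eta)^2$. Now use (3.2) and $|u^TAu|\le\|Au\|$. ∎

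## 4 Convergence for an arbitrary mean

The term $\|Au\|$ that can make $Q_k$ large in (3.1) is subtracted in (3.3). This gives the following theorem.

**Theorem 1.** *Suppose that (A1) and (A2) hold and $|\phi_k|\le\phi'$. For every $\delta>0$ there are $\bar\varepsilon,K>0$ with the following property. If $d$ is any mean, $0<\|x_0-x_*\|<\bar\varepsilon$ and $\|A_0\|\le\delta$, then TSSM($d$) is well defined and either stops at $x_*$ or converges to it. As long as it has not stopped,*

$$\text{(4.1)}\qquad Q_N^2\le K\Big(1+\sum_{k<N}\omega_k^2\Big),\qquad \frac1{N+1}\sum_{k=0}^NQ_k^2\le K,$$

$$\text{(4.2)}\qquad \|x_N-x_*\|\le\big(K\|x_0-x_*\|\big)^{2^N}.$$

*If (1.3) holds, then $Q_N\le K'$ for a constant $K'$ independent of $N$, $x_0$ and $A_0$.*

*Proof.* When $\varepsilon L^2\le\min(c,1)$, Lemma 1 gives $L_+\le L+K_1$, with $K_1$ independent of $\delta$. Take $\bar\varepsilon$ so small that

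$$\sum_{k\ge0}2^{-k}\varepsilon_0(L_0+K_1k)^3\le\min(c,1).$$

By induction, Lemma 1 applies at every step and

$$\text{(4.3)}\qquad \varepsilon_k\le2^{-k}\varepsilon_0,\qquad L_k\le L_0+K_1k.$$

Summing (3.3), we obtain

$$\text{(4.4)}\qquad \|A_N\|_F^2+\sum_{k<N}\|A_ku_k\|^2\le\|A_0\|_F^2+2\sum_{k<N}\|\eta_k\|^2+O(1).$$

Since $Q_k\le\|A_ku_k\|+O(1)$ and $\|\eta_k\|\le2\xi\omega_k\le2\xi$, both parts of (4.1) follow. In particular $Q_k=O(\sqrt{k+1})$, so the identity

$$\text{(4.5)}\qquad \log\varepsilon_N=2^N\Big(\log\varepsilon_0+\sum_{k<N}2^{-k-1}\log Q_k\Big)$$

proves (4.2).

Finally, after reducing $\bar\varepsilon$, we have $\|r_{k+1}\|/\|r_k\|\le2Q_k\varepsilon_k\le\exp(-2^k)$. Hence $\omega_k\le\omega(\exp(-2^k))$, and the last assertion follows from (4.1). ∎

For $d(a,b)=a$ this recovers Theorem 1 of [8], without requiring $A_0$ to be small.

**Remark.** Suppose that $A_k$ is multiplied by a number $\rho_k\in[-1,1]$ before each update. Then $PAP$ in (3.2) becomes $\rho PAP$, so (3.3) and Theorem 1 remain true. Take the natural denominator, and let $\rho_k$ be the cosine of the angle between $r_k$ and $r_{k+1}$. The matrix $\|r_k\|A_k$ is then sized by $r_{k+1}^Tr_k/r_k^Tr_k$, the factor of Bartholomew-Biggs [1]. Thus the structured Broyden family with this classical factor satisfies (4.1) and (4.2) under the assumptions of Theorem 1.

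## 5 Necessity of the series condition

In the remaining sections $n=m=2$, and $v_k$ denotes $u_k$ rotated by $\pi/2$. The idea is to let $A_k$ grow in a direction that the iterates avoid, and then to turn the iterates into that direction.

**Theorem 2.** *Let $d$ be a mean for which (1.3) fails, and let $\phi_k\equiv\phi\in R$. There is a map $r:R^2\to R^2$ satisfying (A1) and (A2) at $x_*=0$ with the following property. For all $\bar\varepsilon,\delta>0$ there are $x_0$ and $A_0$, with $\|x_0\|<\bar\varepsilon$ and $\|A_0\|<\delta$, from which TSSM($d$) generates an infinite sequence $x_k\to0$ with $\limsup Q_k=\infty$.*

*Proof.* Put

$$\underline\omega_k=\omega(\exp(-2^{k+2})),\qquad h_k=\Big(\sum_{j=0}^k\underline\omega_j^2\Big)^{-1/2},\qquad \kappa_k=h_k\underline\omega_k .$$

Then $h_k$ decreases to $0$, $h_k\ge(k+1)^{-1/2}$ and $\kappa_k\le h_k$. Moreover $\sum\kappa_k^2=\infty$, by the Abel-Dini theorem: if $b_k>0$ and $\sum b_k=\infty$, then $\sum b_k/(b_0+\dots+b_k)=\infty$.

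We construct $r$ together with one run. We number the run from a large index $k_0$ with $h_{k_0-1}\le1/4$, and start with $A_{k_0}=0$ and $\varepsilon_{k_0}=\exp(-2^{k_0})$.

*Step 1: the form of $r$.* Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in the ball of radius $1/4$. We take

$$r(x)=x+\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{\varepsilon_k}\Big)\big(\varepsilon_k^2a_k+\varepsilon_kE_k(x-x_k)\big),$$

with vectors $a_k$ and matrices $E_k$ of norm at most $4h_{k-1}$.

Since $\varepsilon_{k+1}\le\varepsilon_k/2$, the terms have disjoint supports. The derivatives of order $i\le2$ of the $k$-th term are $O(h_{k-1}\varepsilon_k^{2-i})$. So $r$ is twice continuously differentiable, $r(0)=0$ and $J(0)=I$. The map $r$ and all its partial sums satisfy (A1) with one absolute constant $\xi$.

We have $r_k=x_k+\varepsilon_k^2a_k$ and $J_k=I+\varepsilon_kE_k$. Thus $x_k$ is known before $(a_k,E_k)$ is chosen, and this choice then determines $A_k$ and $x_{k+1}$. Using (2.1), we find

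$$q_k=E_ku_k-a_k,\qquad \eta_k=\eta_k'+O(\varepsilon_kL_k),\qquad \eta_k':=\omega(\varepsilon_{k+1}/\varepsilon_k)E_k^Tu_{k+1}.$$

Define $M_{k_0}=0$ and $M_{k+1}=P_kA_kP_k+Y(u_k,\eta_k')$. The matrix $M_k$ is also known before $(a_k,E_k)$ is chosen, and Lemma 1 gives

$$\text{(5.1)}\qquad A_{k+1}=M_{k+1}+O(\varepsilon_kL_k^2).$$

*Step 2: steering one iteration.* We maintain the bounds

$$\text{(5.2)}\qquad L_k\le k/2,\qquad 1/k\le Q_k\le k,\qquad \exp(-2^{k+1})\le\varepsilon_k\le\exp(-2^{k-1}).$$

Call a quantity *negligible* if it is at most $Ck^C2^{-k}$, with $C$ independent of $k$ and $k_0$. We write $\approx$ for equality up to a negligible quantity. By (5.1), $A_k\approx M_k$.

At index $k$ we shall pick targets $\bar w$ and $\bar\eta$ such that

$$\text{(5.3)}\qquad h_k\le\|\bar w\|\le k/2,\qquad \|\bar w-M_ku_k\|\le3h_{k-1},\qquad \|\bar\eta\|\le\kappa_k.$$

Given these, put $\bar u=\bar w/\|\bar w\|$ and

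$$E_k=\frac{\bar u\,\bar\eta^T}{\omega(\varepsilon_k\|\bar w\|)},\qquad a_k=M_ku_k+E_ku_k-\bar w.$$

Since $\varepsilon_k\|\bar w\|\ge\exp(-2^{k+2})$, we have $\|E_k\|\le h_k$ and $\|a_k\|\le4h_{k-1}$. By (3.1) and (2.1),

$$\text{(5.4)}\qquad w_k\approx\bar w,\qquad u_{k+1}\approx\bar u,\qquad M_{k+1}\approx P_kM_kP_k+Y(u_k,\bar\eta).$$

These errors do not accumulate, because (5.1) compares $A_{k+1}$ with a matrix formed from the actual $A_k$ and $x_{k+1}$.

For large $k_0$, it follows that $1/k\le Q_k\le k$ and $L_{k+1}\le L_k+1/2$. The bounds on $\varepsilon_{k+1}$ then follow from (4.5), started at $k_0$. So (5.2) persists.

*Step 3: the targets.* Call $k$ *quiet* if $\|M_ku_k\|\le2h_{k-1}$, and put $\lambda_k=v_k^TM_kv_k$. Then $P_kM_kP_k=\lambda_kv_kv_k^T$, and $k_0$ is quiet. We perform cycles $j=1,2,\dots$, each starting at a quiet index.

While $|\lambda_k|<j$, take $\bar\eta=\kappa_kv_k$. By (5.4),

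$$M_{k+1}\approx\lambda_kv_kv_k^T+\kappa_k(u_kv_k^T+v_ku_k^T).$$

Let $\lambda',\lambda''$ be the eigenvalues of the right side, with $|\lambda'|\le|\lambda''|$. Their product is $-\kappa_k^2$ and their sum is $\lambda_k$. Hence $|\lambda'|\le\kappa_k$ and $\lambda''^2\ge\lambda_k^2+\kappa_k^2$.

Take $\bar w$ to be an eigenvector for $\lambda'$ of length $h_k$. Then (5.3) holds, $k+1$ is quiet, and $\lambda_{k+1}\approx\lambda''$. Negligible quantities are summable and $\sum\kappa_k^2=\infty$, so we reach a quiet index with $|\lambda_k|\ge j$.

At that index take $\bar\eta=0$ and $\bar w=h_kv_k$. Then $M_{k+1}\approx\lambda_kv_kv_k^T$ and $u_{k+1}\approx v_k$. At index $k+1$ take $\bar\eta=0$ and $\bar w=M_{k+1}u_{k+1}$. Both choices satisfy (5.3), and

$$Q_{k+1}\approx|\lambda_k|\ge j,\qquad A_{k+2}\approx M_{k+2}\approx P_{k+1}M_{k+1}P_{k+1}\approx0.$$

So $k+2$ is quiet, and the next cycle starts there.

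The resulting run has $\limsup Q_k=\infty$, and $(x_k,A_k)\to(0,0)$ along the starting indices of the cycles. Any sufficiently late one of these pairs serves as $(x_0,A_0)$. ∎

Theorems 1 and 2 together show that (1.3) is necessary and sufficient. For the power mean $((a^p+b^p)/2)^{1/p}$, with the geometric mean at $p=0$, the condition holds exactly when $p\ge0$. For a mean with $\omega(t)=(\log\log(1/t))^{-\gamma}$ near $t=0$, it holds exactly when $\gamma>1/2$.

## 6 A quadratic example for the natural denominator

The map of Theorem 2 is only twice continuously differentiable. We now show that no amount of smoothness improves the bound $Q_k=O(\sqrt k)$ of Theorem 1. Let $\omega\equiv1$, $\phi_k\equiv\phi$, and

$$\text{(6.1)}\qquad r(\alpha,\beta)=(\alpha+\alpha\beta,\ \beta)^T.$$

Let $e_1,e_2$ be the coordinate vectors and $X=e_1e_2^T+e_2e_1^T$. We start from $A_0=\Lambda_0e_2e_2^T$, with $\Lambda_0$ large.

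By (4.3), $L_k=O(\Lambda_0+k)$. Once $\varepsilon_0$ is small enough in terms of $\Lambda_0$, the errors in Lemma 1 are $O((\Lambda_0+k)^{-10})$. We write $\doteq$ for equality up to such an error. The numbers $\Lambda$ used below near index $k$ are $O(\Lambda_0+k)$, so these errors are $O(\Lambda^{-10})$. All implied constants depend only on $\phi$.

Let $c_k=e_1^Tu_k$. For (6.1) we have $q_k=c_k(e_2^Tu_k)e_1$ and $\eta_k\doteq c_{k+1}Xu_k$. Since $Y(u,Xu)=X-PXP$, Lemma 1 becomes

$$\text{(6.2)}\qquad w_k\doteq A_ku_k+q_k,\qquad A_{k+1}\doteq c_{k+1}X+\lambda_{k+1}v_kv_k^T,$$

where now $\lambda_{k+1}=v_k^T(A_k-c_{k+1}X)v_k$.

When $c_{k-1}$ and $c_k$ are nonzero, write $u_k=c_k(1,t_k)^T$ and put

$$\sigma_k=\operatorname{sign}c_k,\qquad \nu_k=(-t_k,1)^T,\qquad \Lambda_k=\lambda_kc_{k-1}^2,\qquad p_k=\frac{\Lambda_k(t_k-t_{k-1})}{c_k}.$$

Then $A_k\doteq c_kX+\Lambda_k\nu_{k-1}\nu_{k-1}^T$, and substitution in (6.2) gives

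$$\text{(6.3)}\qquad w_k\doteq c_k^2\,\big(2t_k-p_kt_{k-1},\ 1+p_k\big)^T,$$

$$\Lambda_{k+1}\doteq c_k^4\big[\Lambda_k(1+t_kt_{k-1})^2+2t_k(c_{k+1}-c_k)\big].$$

If $\Lambda_k$ is large and $t_{k-1},t_k=O(1/\Lambda_k)$, then $c_k^4=1-2t_k^2+O(\Lambda_k^{-4})$, and the last formula reads

$$\text{(6.4)}\qquad \Lambda_{k+1}=\Lambda_k+2t_k\big(c_{k+1}-c_k(1+p_k)\big)+O(\Lambda_k^{-3}).$$

Fix a large constant $\Lambda_*$. We call an index $k$

- *trapped* if $\Lambda_k>0$ and $|1+p_k|\le1/\Lambda_k$;
- *good* if $\Lambda_k\ge\Lambda_*$, $\sigma_k=-1$ and $|\Lambda_kt_{k-1}|\le1/10$.

Let $\bar\sigma_0,\bar\sigma_1,\dots$ be the sequence $-1,1,1,-1$, repeated with period four. The next lemma shows that a trapped run follows this pattern while $\Lambda_k$ grows.

**Lemma 3.** *Let $\Lambda_*$ be sufficiently large. Suppose that $k$ is good and that $k,\dots,k+i$ are trapped, where $0\le i\le4$. Put $\Lambda=\Lambda_k$. Then, for $0\le j\le i$,*

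$$t_{k+j}=O(1/\Lambda),\qquad 0<\bar\sigma_{j+1}e_1^Tw_{k+j}\le3/\Lambda_{k+j},\qquad \Lambda_{k+j+1}=\Lambda+O(1/\Lambda).$$

*If $i=4$, then $k+4$ is good and $\Lambda_{k+4}^2=\Lambda^2+8+O(1/\Lambda)$.*

*Proof.* Put $\mu=\Lambda t_{k-1}$. Define $\tau_{-1}=\mu$, $\ell_0=0$ and

$$\tau_j=\tau_{j-1}-\bar\sigma_j,\qquad \ell_{j+1}=\ell_j+2\bar\sigma_{j+1}\tau_j,\qquad F_j=\tfrac12\tau_j^2+\tau_{j+1}(2\tau_j+\tau_{j-1})+\ell_j.$$

The sequence $\tau_j$ has period four, $\ell_4=4$, and the other values are as follows.

| $j$ | $\bar\sigma_j$ | $\tau_j$ | $2\tau_j+\tau_{j-1}$ | $\ell_j$ | $F_j-\frac72\mu^2$ |
|---|---|---|---|---|---|
| 0 | $-1$ | $\mu+1$ | $3\mu+2$ | $0$ | $3\mu+\frac12$ |
| 1 | $1$ | $\mu$ | $3\mu+1$ | $2+2\mu$ | $1$ |
| 2 | $1$ | $\mu-1$ | $3\mu-2$ | $2+4\mu$ | $\mu+\frac52$ |
| 3 | $-1$ | $\mu$ | $3\mu-1$ | $4+2\mu$ | $4\mu+3$ |

We argue by induction on $j\le i$. Suppose that $\sigma_{k+j}=\bar\sigma_j$, $\Lambda_{k+j}=\Lambda+O(1/\Lambda)$ and $\Lambda t_{k+j-1}=\tau_{j-1}+O(1/\Lambda)$, as is true for $j=0$. We have

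$$\text{(6.5)}\qquad t_{k+j}-t_{k+j-1}=c_{k+j}\,p_{k+j}/\Lambda_{k+j},$$

and $p_{k+j}=-1+O(1/\Lambda)$ because $k+j$ is trapped. Hence $\Lambda t_{k+j}=\tau_j+O(1/\Lambda)$. By (6.3),

$$\Lambda\,e_1^Tw_{k+j}=2\tau_j+\tau_{j-1}+O(1/\Lambda).$$

Since $|\mu|\le1/10$, the main term has sign $\bar\sigma_{j+1}$ and modulus in $[0.7,2.3]$. So $\sigma_{k+j+1}=\bar\sigma_{j+1}$, and (6.4) gives $\Lambda_{k+j+1}=\Lambda+O(1/\Lambda)$. This proves the first assertions.

Now let $i=4$ and $0\le j\le3$. The slope of the vector in (6.3) is $t_{k+j+1}$. Using this and (6.4), we obtain

$$p_{k+j}=-1+\frac{\tau_{j+1}(2\tau_j+\tau_{j-1})}{\Lambda^2}+O(\Lambda^{-3}),\qquad \Lambda_{k+j+1}=\Lambda+\frac{\ell_{j+1}}{\Lambda}+O(\Lambda^{-2}).$$

Also $c_{k+j}=\bar\sigma_j(1-\tau_j^2/(2\Lambda^2))+O(\Lambda^{-3})$. Thus (6.5) becomes

$$t_{k+j}-t_{k+j-1}=-\frac{\bar\sigma_j}{\Lambda}+\frac{\bar\sigma_jF_j}{\Lambda^3}+O(\Lambda^{-4}).$$

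The table gives $\sum_{j=0}^3\bar\sigma_j=0$ and $\sum_{j=0}^3\bar\sigma_jF_j=-6\mu$. Therefore

$$t_{k+3}=\frac\mu\Lambda-\frac{6\mu}{\Lambda^3}+O(\Lambda^{-4}),\qquad \Lambda_{k+4}=\Lambda+\frac4\Lambda+O(\Lambda^{-2}),$$

and so

$$\Lambda_{k+4}t_{k+3}=\mu\Big(1-\frac2{\Lambda^2}\Big)+O(\Lambda^{-3}).$$

Its modulus is at most $\frac1{10}-\frac1{5\Lambda^2}+O(\Lambda^{-3})\le\frac1{10}$. Hence $k+4$ is good, and the formula for $\Lambda_{k+4}^2$ follows. ∎

The following lemma describes an excursion that produces a large quotient and returns to a good index.

**Lemma 4.** *Suppose that $A_k=\Lambda e_2e_2^T+O(1)$ and that $u_k$ is a positive multiple of $(1,\theta)^T$, where $\theta=\zeta\Lambda^{-1/5}$ and $1/2\le\zeta\le2$. If $\Lambda$ is sufficiently large, then $x_{k+1},\dots,x_{k+4}$ are nonzero, $k+4$ is good, and*

$$Q_{k+1}=\Lambda(1+O(\theta^2)),\qquad p_{k+4}=-\zeta^5(1+O(\theta)).$$

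*Proof.* Renumber so that $k=0$, and note that $\Lambda$ is of exact order $\theta^{-5}$. By (6.2) we have $w_0=\Lambda(e_2^Tu_0)e_2+O(1)$ and, for $j\ge1$,

$$w_j=\lambda_jP_{j-1}u_j+O(1),\qquad \lambda_{j+1}=\lambda_j(u_j^Tu_{j-1})^2+O(1).$$

The vectors $w_0,w_1,w_2,w_3$ turn out to have exact orders $\theta^{-4},\theta^{-5},\theta^{-2},\theta^{-3}$. Computing and normalizing them in turn gives

$$\begin{aligned}
u_1&=e_2+O(\theta^4),&\qquad \lambda_1&=\Lambda(1+O(\theta^2)),\\
u_2&=v_0+O(\theta^5),& \lambda_2&=\Lambda\theta^2(1+O(\theta^2)),\\
u_3&=-e_1+O(\theta^2),& \lambda_3&=\Lambda\theta^2(1+O(\theta^2)),\\
u_4&=-u_0+O(\theta^3),& \lambda_4&=\Lambda\theta^4(1+O(\theta)).
\end{aligned}$$

Here the third line uses $P_1u_2=-\theta e_1+O(\theta^3)$. The fourth uses $P_2=u_0u_0^T+O(\theta^5)$ and $u_3^Tu_2=\theta+O(\theta^2)$.

It follows that $\|w_1\|=\Lambda(1+O(\theta^2))$ and

$$\sigma_4=-1,\qquad t_3=O(\theta^2),\qquad t_4=\theta+O(\theta^3),\qquad \Lambda_4=\zeta^5\theta^{-1}(1+O(\theta)).$$

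Thus $\Lambda_4$ is large, $\Lambda_4t_3=O(\theta)$, and $p_4=-\zeta^5(1+O(\theta))$. ∎

We can now join growth phases and excursions into a single run.

**Theorem 3.** *Apply TSSM with the natural denominator and any constant $\phi\in R$ to the map (6.1). For every sufficiently large $\Lambda_0$, and then for every sufficiently small $\varepsilon_0>0$, there is a point $x_0$ with $\|x_0\|=\varepsilon_0$ such that the run from $x_0$ and $A_0=\operatorname{diag}(0,\Lambda_0)$ is infinite, converges to $0$, and satisfies*

$$\limsup_{k\to\infty}\frac{Q_k}{\sqrt k}=\sqrt2.$$

*Proof.* Let $x_0$ have norm $\varepsilon_0$ and direction $(1,\zeta\Lambda_0^{-1/5})^T$, with $\zeta\in[1/2,2]$. By Theorem 1 all these runs are well defined, and $(x_k,A_k)$ is continuous in $\zeta$ wherever $x_0,\dots,x_k$ are nonzero.

Call a closed interval $I$ of parameters *$(k,N)$-admissible* if the following two conditions hold:

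- for every $\zeta\in I$, the index $k$ is good and $k,\dots,N$ are trapped;
- the function $\Lambda_N(1+p_N)$ takes both values $1$ and $-1$ on $I$.

By Lemma 4, $1+p_4$ exceeds $1/2$ at $\zeta=1/2$ and is below $-1/2$ at $\zeta=2$. So a $(4,4)$-admissible interval exists.

Let $I$ be $(k,N)$-admissible. Apply Lemma 3 at $k,k+4,k+8,\dots$. Throughout $I$, the component $e_1^Tw_N$ has the constant sign $\bar\sigma_{N-k+1}$ and modulus at most $3/\Lambda_N$. In particular $x_{N+1}\ne0$, and $t_{N+1}$ is continuous on $I$. By (6.3) and the second admissibility condition,

$$\text{(6.6)}\qquad t_{N+1}\text{ takes every value in }[-1/4,1/4]\text{ on }I.$$

Also $t_N=O(1/\Lambda_N)$ and $\Lambda_{N+1}=\Lambda_N+O(1/\Lambda_N)$. We may continue in two ways.

*Growth.* At parameters where $t_{N+1}=\pm1/4$, the values of $p_{N+1}$ are large and of opposite signs. Hence $I$ contains a $(k,N+1)$-admissible interval. This step can be repeated indefinitely. Lemma 3 then gives $\Lambda_N^2=(2+o(1))N$ as $N\to\infty$ with $k$ fixed, uniformly on the intervals obtained.

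*Excursion.* Suppose that $N\equiv k\pmod4$ and that $\Lambda_N$ is large on $I$. Then $\sigma_{N+1}=1$ and $A_{N+1}=\Lambda_{N+1}e_2e_2^T+O(1)$. By (6.6), there is a subinterval on which $t_{N+1}\Lambda_{N+1}^{1/5}$ has range exactly $[1/2,2]$. Apply Lemma 4 at index $N+1$. This subinterval contains an $(N+5,N+5)$-admissible interval, on which

$$Q_{N+2}=\Lambda_N\big(1+O(\Lambda_N^{-2/5})\big).$$

Alternate the two operations. Make the $j$-th growth phase so long that the following excursion is allowed and gives $Q_{N+2}^2\ge(2-1/j)(N+2)$. The resulting nested closed intervals have a common point. Its run is infinite and satisfies $\limsup Q_k/\sqrt k\ge\sqrt2$.

For the reverse inequality, $\eta_k\doteq c_{k+1}Xu_k$ and (4.4) give $\|A_N\|_F^2\le\Lambda_0^2+2N+O(1)$. Since $Q_N\le\|A_N\|_F+O(1)$, the proof is complete. ∎

With the same problem and the same $A_0$, Huschens's denominator gives local Q-quadratic convergence by Theorem 1. Two variables are the fewest possible in Theorems 2 and 3: for $n=1$ we have $P=0$, so (3.2) keeps $A_k$ bounded.

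Our two counterexamples are complementary. Theorem 2 allows arbitrarily small $A_0$ but uses a map of limited smoothness, while Theorem 3 uses a polynomial map but a large $A_0$. We have not determined whether both features can be obtained in one example, nor whether the starting points with unbounded $Q_k$ can have positive measure.
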